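\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CP}{\mathcal{C}_P}
\newcommand{\SP}{\mathcal{S}_P}
\newcommand{\DP}{\mathcal{D}_P}
\newcommand{\IP}{\mathcal{I}_P}
\newcommand{\Prm}{\varTheta}
\newcommand{\Law}{\mathbf{\Theta}_{P|Z_n}}

\title{Inconsistency, Instability, and Generalization Gap:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson and Zhang (2023) bounded the expected \emph{generalization gap} of a stochastic training procedure in terms of the \emph{inconsistency} and \emph{instability} of its model outputs and the mutual information between the parameters and the training data. We give a short, elementary proof of their theorem. The gap is written as the covariance of two scalar random variables and bounded by a pointwise inequality. Inconsistency and instability then enter together, through an exact identity. Under the same assumptions, the proof yields a two-sided bound in which the coefficient of inconsistency and instability is halved.
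\end{abstract}

\section{Introduction}

A trained model usually has a larger loss on new data than on its training data, and the difference is called the \emph{generalization gap}. One line of research bounds the expected gap by the mutual information between the model parameters and the training data \cite{RZ20,XR17,BZV20}. Johnson and Zhang \cite{JZ23} refined such bounds with two quantities that can be measured without labels. \emph{Inconsistency} compares the predictions of two training runs on one training set. \emph{Instability} compares the average predictions obtained from two independent training sets.

Their proof has three stages. First, an exponential inequality for the whole training set is derived by tilting a prior and taking a supremum over all parameter distributions. Second, the logarithmic moment generating function in that inequality is bounded by a second moment. Third, the second moment is split by the triangle inequality, and the two pieces are compared separately with inconsistency and instability. We know of no later proof of the theorem.

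This paper reaches the theorem more directly, from two observations.
\begin{itemize}
\item Inconsistency and instability need not be separated. Exchanging the second arguments of the two KL divergences that define them leaves their sum unchanged, and after the exchange one of the terms is the very divergence that has to be bounded.
\item The gap is the covariance of a loss difference and a density ratio for a \emph{single} data point. In this form, the required bound is the expectation of an inequality between real numbers.
\end{itemize}
The only inequality quoted without proof, apart from $\ln s\le s-1$, is Pinsker's. Even that is unnecessary if one wants just the constant of \cite{JZ23}.

\section{Theory}

We work in the setting of \cite{JZ23} and keep its notation.

\paragraph{Notation}
A model with parameter $\theta$ maps an input $x$ to a probability vector $f(\theta,x)$ over a finite set of classes. A labeled point $Z=(X,Y)$ has distribution $\mathbf{Z}$, and the training set $Z_n=\{(X_i,Y_i)\}_{i=1}^n$ consists of $n$ independent draws from $\mathbf{Z}$. We write $Z_n'=\{(X_i',Y_i')\}_{i=1}^n$ for an independent copy of $Z_n$. Given $Z_n$, a training procedure $P$ returns a random parameter $\Prm$ with distribution $\Law$, and its average prediction is $\bar f_{P|Z_n}(x)=\E_{\Prm\sim\Law}f(\Prm,x)$. We use the conventions $0\ln0=0$ and $0\cdot\infty=0$.

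\paragraph{Inconsistency, instability, and mutual information}
The three quantities in the bound are
\begin{align}
\CP&=\E_{Z_n}\E_{\Prm,\Prm'\sim\Law}\E_X\,\KL\big(f(\Prm,X)\,\|\,f(\Prm',X)\big),\tag{Inconsistency}\\
\SP&=\E_{Z_n,Z_n'}\E_X\,\KL\big(\bar f_{P|Z_n}(X)\,\|\,\bar f_{P|Z_n'}(X)\big),\tag{Instability}\\
\IP&=I(\Prm;Z_n),\tag{Mutual information}
\end{align}
where $\Prm$ and $\Prm'$ are independent given $Z_n$. We set $\DP=\CP+\SP$.

\begin{theorem}\label{thm:main}
Let $\gamma>0$, and let $\phi$ be a loss with values in $[0,1]$ such that $|\phi(a,y)-\phi(b,y)|\le\frac{\gamma}{2}\|a-b\|_1$ for all probability vectors $a,b$ and labels $y$. Denote the expected generalization gap of $P$ by
\[
g_P=\E_{Z_n}\E_{\Prm\sim\Law}\Big[\E_Z\,\phi(f(\Prm,X),Y)-\frac1n\sum_{i=1}^n\phi(f(\Prm,X_i),Y_i)\Big].
\]
Then, with $\psi(\lambda)=(e^\lambda-\lambda-1)/\lambda^2$,
\[
|g_P|\le\inf_{\lambda>0}\Big[\frac{\gamma^2}{2}\,\psi(\lambda)\,\lambda\,\DP+\frac{\IP}{\lambda n}\Big].
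\]
\end{theorem}

Theorem 2.1 of \cite{JZ23} is this statement with $g_P$ in place of $|g_P|$ and $\gamma^2$ in place of $\gamma^2/2$, so it follows at once.

The complete proof is in Appendix~\ref{app:proof}. It uses two scalar variables, both evaluated at a fresh data point. The variable $r$ is the density ratio that reweights the fresh point into a randomly chosen training point. The variable $u$ is the loss of the average prediction from an independent training set, minus the loss of the trained model. The argument is
\[
\lambda|g_P|\;=\;\lambda\,\big|\E[(r-1)u]\big|
\;\le\;\underbrace{\E[r\ln r]}_{\le\ \IP/n}
\;+\;\psi(\lambda)\lambda^2\underbrace{\E[u^2]}_{\le\ \gamma^2\DP/2}.
\]

\paragraph{Relation to the original proof}
We keep three ideas from \cite{JZ23}: subtracting the loss of a reference predictor, the quadratic bound on the exponential familiar from Bennett's inequality, and passing from the $1$-norm to the KL divergence. The rest changes in two ways.

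First, the original proof goes through its Lemma A.1, which involves a prior, a tilted distribution, an optimization over distributions, and logarithmic moment generating functions. None of these appears here. Their work is done by two applications of $\ln s\le s-1$.

Second, the original second-moment estimate is a chain of five inequalities: a squared triangle inequality, two uses of Jensen's inequality, and two uses of Pinsker's inequality. Here Pinsker's inequality is used once and is followed by an identity. Avoiding the squared triangle inequality is what saves the factor of two.

\paragraph{Relation to other work}
The individual tools have precedents. The reduction to single training points is due to Bu, Zou, and Veeravalli \cite{BZV20}. Its version with a randomly chosen point, including inequality~\eqref{eq:info} below, appears in Aminian et al.\ \cite{ABWR22}. Both papers derive their KL bounds from the Donsker--Varadhan formula. We use its pointwise counterpart, Young's inequality, which Chu and Raginsky \cite{CR23} applied to density ratios with a different pair of conjugate functions.

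Our exchange identity is a rearrangement of two instances of Tops{\o}e's compensation identity \cite{T67}. Related decompositions separate the sources of randomness in bias--variance analysis and in uncertainty quantification \cite{GSAM22,ACB26}. Our contribution is to apply the exchange to $\CP+\SP$ and to combine these tools into a short proof. All the facts we need from these works are proved below.

\section{Limitations and discussion}

Like the original theorem, Theorem~\ref{thm:main} requires a bounded loss, holds in expectation, and is vacuous when $\IP=\infty$. We do not claim that the coefficient $\gamma^2/2$ is optimal. The exchange identity relies on the form of the KL divergence, so it does not simplify the $1$-norm variant in the appendix of \cite{JZ23}. The empirical findings of that paper are outside our scope.

\section{Conclusion}

The bound of Johnson and Zhang follows from a covariance formula for the gap, a scalar inequality, and an identity for the sum of inconsistency and instability. The same argument improves the constant and bounds the gap on both sides.

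\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Draw $Z_n$, and then draw $\Prm$ and $\Prm'$ independently from $\Law$. Let $Z_n'$ and $Z=(X,Y)$ be independent of each other and of $(Z_n,\Prm,\Prm')$. Consider the four predictions
\[
p=f(\Prm,X),\qquad p'=f(\Prm',X),\qquad \bar p=\bar f_{P|Z_n}(X),\qquad q=\bar f_{P|Z_n'}(X).
\]
By definition, $\DP=\E\,\KL(p\|p')+\E\,\KL(\bar p\|q)$. The lemma says that $p'$ and $q$ may be exchanged.

\begin{lemma}\label{lem:swap}
$\DP=\E\,\KL(p\|q)+\E\,\KL(\bar p\|p')$. In particular, $\E\,\KL(p\|q)\le\DP$.
\end{lemma}

\begin{proof}
Write $\KL(a\|b)=\sum_k a_k\ln(1/b_k)-H(a)$. The entropy $H$ is bounded, and the sum is linear in $a$ with coefficients in $[0,\infty]$. Given $(Z_n,\Prm',Z_n',X)$, the vectors $p'$ and $q$ are fixed and $p$ has mean $\bar p$. Hence
\[
\E\,\KL(p\|b)=\E\,\KL(\bar p\|b)+c\qquad\text{for both } b=p' \text{ and } b=q,
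\]
with the same finite constant $c=\E[H(\bar p)-H(p)]$. Both sides of the claimed identity therefore equal $\E\,\KL(\bar p\|p')+\E\,\KL(\bar p\|q)+c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda>0$. We may assume $\IP<\infty$. Then the law of $(\Prm,Z_n)$ has a density $R$ with respect to the law of the independent pair $(\Prm,Z_n')$, and $\IP=\E\ln R(\Prm,Z_n)$. Let $J$ be an independent uniform index in $\{1,\dots,n\}$. Keeping only the $J$th data point shows that the law of $(\Prm,X_J,Y_J)$ has a density $\rho$ with respect to the law of $(\Prm,X,Y)$. Put
\[
r=\rho(\Prm,X,Y)\ge0,\qquad u=\phi(q,Y)-\phi(p,Y)\in[-1,1].
\]
The parameter has the same marginal under these two laws, and so does the data point. Thus $\E[r\mid\Prm]=\E[r\mid Z]=1$.

The expected test loss is $\E\,\phi(p,Y)$, and the expected training loss is $\E[r\,\phi(p,Y)]$. Moreover, $\E[(r-1)\phi(q,Y)]=0$, because $\phi(q,Y)$ is a function of $(Z,Z_n')$ and $\E[r\mid Z,Z_n']=\E[r\mid Z]=1$. It follows that
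\begin{equation}\label{eq:cov}
g_P=\E[(r-1)u].
\end{equation}

Any real numbers $r\ge0$ and $u\in[-1,1]$ satisfy
\begin{equation}\label{eq:young}
\begin{aligned}
\lambda(r-1)u&\le(r\ln r-r+1)+(e^{\lambda u}-1-\lambda u)\\
&\le(r\ln r-r+1)+\psi(\lambda)\lambda^2u^2 .
\end{aligned}
\end{equation}
For the first line, take $s=e^{\lambda u}/r$ in $\ln s\le s-1$ and multiply by $r$; the case $r=0$ is immediate. For the second, sum $(\lambda u)^k/k!\le u^2\lambda^k/k!$ over $k\ge2$.

It remains to bound the means of $u^2$ and $r\ln r$. First,
\begin{equation}\label{eq:var}
\E[u^2]\le\frac{\gamma^2}{4}\,\E\|p-q\|_1^2\le\frac{\gamma^2}{2}\,\E\,\KL(p\|q)\le\frac{\gamma^2}{2}\,\DP .
\end{equation}
The three steps are the Lipschitz condition, Pinsker's inequality $\|a-b\|_1^2\le2\,\KL(a\|b)$ for probability vectors $a,b$ \cite[Lemma 11.6.1]{CT06}, and Lemma~\ref{lem:swap}.

Second, let $T=\prod_{i=1}^n\rho(\Prm,X_i,Y_i)\big/R(\Prm,Z_n)$. By the definition of $R$ and independence,
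\[
\E\,T\le\E\prod_{i=1}^n\rho(\Prm,X_i',Y_i')=\E\big[(\E[r\mid\Prm])^n\big]=1 .
\]
The definition of $\rho$ gives $\sum_i\E\ln\rho(\Prm,X_i,Y_i)=n\,\E[r\ln r]$, which is well defined because $r\ln r\ge-1/e$. Consequently,
\begin{equation}\label{eq:info}
n\,\E[r\ln r]-\IP=\E\ln T\le\E\,T-1\le0 .
\end{equation}

Now take expectations in \eqref{eq:young}, once for $u$ and once for $-u$. By \eqref{eq:cov}, \eqref{eq:var}, \eqref{eq:info}, and $\E\,r=1$,
\[
\lambda|g_P|\le\frac{\IP}{n}+\frac{\gamma^2}{2}\,\psi(\lambda)\lambda^2\,\DP .
\]
Dividing by $\lambda$ and taking the infimum proves the theorem.
\end{proof}

\section{Additional information}

\paragraph{The original constant without Pinsker's inequality}
Inequality~\eqref{eq:young} already contains a weak form of Pinsker's inequality. Let $a\ne b$ be probability vectors with $\KL(a\|b)<\infty$, and let $\delta=\frac12\|a-b\|_1\in(0,1]$. For each $k$ with $b_k>0$, apply \eqref{eq:young} with $r=a_k/b_k$, $u=\operatorname{sign}(a_k-b_k)$, and $\lambda=\delta$. Multiplying by $b_k$ and summing gives
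\[
2\delta^2\le\KL(a\|b)+\psi(\delta)\delta^2 .
\]
Since $\psi(\delta)\le\psi(1)=e-2<1$, we obtain $\frac14\|a-b\|_1^2\le\KL(a\|b)$, which is trivial in the excluded cases. Using this in \eqref{eq:var} gives $\E[u^2]\le\gamma^2\DP$, and the proof then yields the bound of \cite{JZ23} with its exact constant and no quoted result.

\end{document}
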